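\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hn}{\mathbf{H}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\bl}{\bar{\ell}}

\begin{document}

\title{lil' UCB : A Short Analysis from a Single Event}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the guarantee of Jamieson, Malloy, Nowak and Bubeck for their best arm algorithm, lil'UCB. Each arm is assigned one integer that measures how badly it violates its confidence bound. A single event, on which the partial sums of these integers stay below the diagonal, implies both correctness and the sample complexity by deterministic arguments. With three or more arms the proof covers the original range of parameters and improves the failure probability from order $\sqrt{\delta}$ to order $\delta$. With two arms it gives the original guarantee whenever the stopping parameter exceeds $2$, and an example shows that the original statement is false without this condition.
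\end{abstract}

\section{Introduction}

This paper revisits the analysis of lil'UCB \cite{lilucb}, an algorithm for the \emph{best arm} problem in the \emph{fixed confidence setting}. There are $n\geq2$ arms with unknown means in $[0,1]$, which for the analysis we label so that $\mu_1>\mu_2\geq\dots\geq\mu_n$. The samples $X_{i,1},X_{i,2},\dots$ of arm $i$ are sub-Gaussian with scale parameter $1$, meaning that $\E[e^{u(X_{i,s}-\mu_i)}]\leq e^{u^2/2}$ for all real $u$. All samples are independent. The task is to find arm $1$ with prescribed confidence from few samples, and its difficulty is governed by the gaps $\Delta_i=\mu_1-\mu_i$.

At a constant confidence level, successive elimination \cite{even} uses order $\sum_i\Delta_i^{-2}\log(n\Delta_i^{-2})$ samples, and exponential-gap elimination \cite{karnin} reduces this to order $\sum_i\Delta_i^{-2}\log\log\Delta_i^{-2}$. By a theorem of Farrell \cite{farrell}, the iterated logarithm is already needed for two arms. Jamieson, Malloy, Nowak and Bubeck \cite{lilucb} reached the same rate with a plain upper confidence bound (UCB) rule that stops once one arm holds most of the samples. The difficulty in their theorem is that the confidence bounds do not depend on $n$, so with many arms some of the bounds will fail.

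The later analyses known to us do not address this difficulty for the same algorithm. The short proofs in the survey \cite{survey} take a union bound over the arms and lose a factor $\log n$. The algorithms LUCB++ \cite{simulator} and lil-KLUCB \cite{kllucb} build on \cite{lilucb}, but they stop by a different rule, which uses confidence of order $\delta/n$ for the leading arm. Sharper finite forms of the law of the iterated logarithm (LIL) \cite{kaufmann,howard} concern one arm at a time. The closest earlier proof is therefore the one in \cite{lilucb}.

That proof has three probabilistic parts. A finite LIL is obtained by controlling a random walk on a grid and then between grid points. The number of samples is bounded by a concentration inequality for weighted sums of sub-exponential variables. Correctness comes from applying Hoeffding's inequality to every initial segment of the arms, together with two union bounds.

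The observation of this paper is that the last two parts follow from one fact. Let $K_i$ count how many of the confidence bounds at levels $\delta,\delta/2,\delta/3,\dots$ are ever violated by arm $i$. These counts have small means, and a first-moment argument shows that with high probability
\[
K_1+\dots+K_i\leq i-2\qquad\text{for all } i=2,\dots,n.
\]
Summing by parts gives $\sum_{i\geq2} K_i\Delta_i^{-2}\leq\sum_{i\geq2}\Delta_i^{-2}$, so the violations cost few samples. Counting shows that every arm $i\geq2$ is preceded by at least $K_i+1$ arms with no violation, and these receive enough samples to keep arm $i$ from being returned. No concentration inequality across arms is needed, and the finite LIL takes one step.

Several ingredients are borrowed. The comparison \eqref{eq:compare} of two upper confidence bounds, the use of a random confidence level for each arm, and the idea of playing arm $i$ against the arms ranked above it all come from \cite{lilucb}. Splitting time into geometric blocks is classical \cite{darling}. The estimate behind Lemma~\ref{lem:event} is a case of the maximal ergodic inequality and is closely related to the ballot theorem \cite{takacs}; we include Garsia's proof of it \cite{garsia,steele}. Our contribution is the choice of the event and its double use.

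\section{Procedure}

This section recalls the algorithm and states the result. The inputs are $\eps,\beta,a>0$ and $0<\delta<\log(1+\eps)/e$. Write
\[
L=\log(1/\delta),\qquad \lambda=\log(1+\eps),\qquad \theta=(1+\sqrt{\eps})^2,\qquad C=2\theta(1+\eps),
\]
and for $s,k\geq1$ define
\[
\ell(s)=\log\left(\frac{\lambda+\log s}{\delta}\right),\qquad U_k(s)=\sqrt{\frac{C\,(\ell(s)+\log k)}{s}} .
\]
Thus $U_k$ is the confidence radius of \cite{lilucb} at level $\delta/k$. Let $\hmu_{i,s}$ be the average of the first $s$ samples of arm $i$, and let $T_i$ be the number of samples drawn from it so far. Figure~\ref{fig:alg} gives the algorithm; ties are broken arbitrarily.

\begin{figure}[h]
\centerline{\fbox{\parbox{5.3in}{\underline{\bf lil' UCB}\\[4pt]
{\bf initialize}: draw one sample from every arm\\[2pt]
{\bf while} $T_i<1+a\sum_{j\neq i}T_j$ for every $i$\\[2pt]
\hspace*{.6cm} draw a sample from an arm $i$ that maximizes $\hmu_{i,T_i}+(1+\beta)U_1(T_i)$\\[2pt]
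{\bf return} the arm with the largest $T_i$}}}
\caption{\label{fig:alg}The algorithm of \cite{lilucb}.}
\end{figure}

As in \cite{lilucb}, put $\rho=\frac{2+\eps}{\eps}\lambda^{-(1+\eps)}$, $\gamma=(2+\beta)^2C$ and
\[
\Hn_1=\sum_{i=2}^n\frac{1}{\Delta_i^2},\qquad \Hn_3=\sum_{i=2}^n\frac{\log\log\big((1+\eps)\gamma/\Delta_i^2\big)}{\Delta_i^2}.
\]
The condition on the stopping parameter $a$ is expressed through
\[
b=\left(\frac{2+\beta}{\beta}\right)^2,\qquad G=\log\big(2\log(b/\delta)\big),\qquad \kappa=b\left(1+\frac GL\right).
\]

\begin{theorem}\label{th:main}
Let $\eps,\beta>0$, $0<\delta<\min\{\lambda/e,1/4\}$ and $a\geq\kappa$. If $n\geq3$, then with probability at least $1-4\rho\delta$, lil'UCB returns arm $1$ after at most
\[
6(1+a)\gamma\,\big(\Hn_1\log(1/\delta)+\Hn_3\big)
\]
samples. If $n=2$ and $a>2$, the same holds with probability at least $1-4\rho\delta-\sqrt{\rho\delta}$.
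\end{theorem}

For comparison, Theorem~2 of \cite{lilucb}\footnote{Statements and numbering from \cite{lilucb} refer throughout to the arXiv version of December 2013.} has the hypothesis and failure probability
\begin{equation}\label{eq:original}
a\geq\frac{\kappa}{1-\delta-\sqrt{\sqrt{\delta}L}}\qquad\text{and}\qquad \sqrt{\rho\delta}+\frac{4\rho\delta}{1-\rho\delta}.
\end{equation}
This hypothesis presupposes a positive denominator. That forces $\delta<1/4$, because for $1/4\leq\delta<1$ we have $\sqrt\delta L\geq L/2\geq\frac{1-\delta}{1+\delta}\geq(1-\delta)^2$. So Theorem~\ref{th:main} has a smaller threshold and a smaller failure probability.

Two qualifications are explicit here, and neither can be avoided. First, the case $n=2$, $a\leq2$ is excluded. It can arise only for $\beta>4$, and Appendix~\ref{app:example} shows that the original statement fails there. Second, the sample bound grows with $a$, as it must, since every run takes more than $a(n-1)$ samples. The proof in \cite{lilucb} has the same factor and takes $a$ to be a constant multiple of $b$. With that choice, or with $a$ a constant multiple of $\kappa\leq b(2+\log b)$, our constants depend only on $\eps$ and $\beta$.

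\section{Proof of Theorem~\ref{th:main}}

We first construct the event, and then derive the sample bound and correctness from it in two deterministic lemmas. We may assume $\rho\delta<1/4$, since otherwise there is nothing to prove. Note that $L>1$ and $G>1$.

Let $K_i$ be the number of integers $k\geq1$ for which $|\hmu_{i,s}-\mu_i|>U_k(s)$ for some $s\geq1$. The $K_i$ are independent. Since $U_k$ increases with $k$, the $k$th bound is violated exactly when $K_i\geq k$.

\begin{lemma}\label{lem:lil}
Let $p_k=2\zeta(\theta)\left(\frac{\delta}{k\lambda}\right)^{\theta}$, where $\zeta(\theta)=\sum_{q\geq1}q^{-\theta}$. Then $\P(K_i\geq k)\leq p_k$ for all $i$ and $k\geq1$, and $\sum_{k\geq1}p_k\leq2\rho\delta$.
\end{lemma}

\begin{proof}
Let $S_s=s(\hmu_{i,s}-\mu_i)$. Doob's inequality for $e^{uS_s}$ gives the usual maximal bound $\P(\max_{s\leq N}|S_s|\geq x)\leq2e^{-x^2/(2N)}$ for $N\geq1$ and $x>0$. On the block $(1+\eps)^{q-1}\leq s<(1+\eps)^q$ we have
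\[
s^2U_k(s)^2\geq2\theta(1+\eps)^q\log(kq\lambda/\delta),
\]
so the $k$th bound is violated there with probability at most $2(\delta/(kq\lambda))^\theta$. Summing over $q\geq1$ gives $p_k$. Next, $\sum_kp_k=2\zeta(\theta)^2(\delta/\lambda)^\theta$. Here $(\delta/\lambda)^\theta\leq(\delta/\lambda)^{1+\eps}\leq\delta\lambda^{-(1+\eps)}$ and, as $(\theta-1)^2\geq\eps\theta$,
\[
\zeta(\theta)^2\leq\frac{\theta^2}{(\theta-1)^2}\leq1+\frac{2\theta}{(\theta-1)^2}\leq\frac{2+\eps}{\eps}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:event}
The event
\[
\cE=\{K_1+\dots+K_i\leq i-2\ \text{ for all } i=2,\dots,n\}
\]
has probability at least $1-4\rho\delta$.
\end{lemma}

\begin{proof}
Let $Y_1,Y_2,\dots$ be i.i.d.\ nonnegative integers with $\P(Y_1\geq k)=p_k$ for $k\geq1$, and let $R=\max_{1\leq m\leq n}(Y_1+\dots+Y_m-m)$. If $\cE$ fails, then $K_1\geq1$ or $K_2+\dots+K_i\geq i-1$ for some $i\geq2$. By independence and stochastic domination, $\P(\cE^c)\leq p_1+\P(R\geq0)$.

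Define $R'$ like $R$ from the shifted sequence $Y_2,Y_3,\dots$. Then $R\leq Y_1-1+R'_+$, where $x_+=\max\{x,0\}$, and therefore
\[
R_++\mathbf{1}\{R\geq0\}\leq Y_1+R'_+ .
\]
Since $R_+$ and $R'_+$ have the same finite mean, $\P(R\geq0)\leq\E[Y_1]=\sum_kp_k$. Lemma~\ref{lem:lil} finishes the proof.
\end{proof}

On $\cE$ we have $K_1=0$, and every $K_i$ is finite. Suppose that arm $i$ is selected at a moment when $T_i=s$, and that an arm $j$ with $K_j=0$ has $T_j=r$. The upper confidence bound of $j$ is at most that of $i$, so
\begin{equation}\label{eq:compare}
\mu_j+\beta U_1(r)\leq\mu_i+(2+\beta)U_{K_i+1}(s).
\end{equation}
We also use the slow growth of $\bl=\max\{\ell,L\}$. For $v,x\geq1$,
\begin{equation}\label{eq:slow}
\bl(vx)\leq\bl(x)+\log(1+\log v)\leq\bl(x)+\log v,
\end{equation}
because $\lambda+\log x+\log v\leq\max\{\lambda+\log x,1\}\,(1+\log v)$.

\begin{lemma}\label{lem:samples}
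Let $Q=\gamma(\Hn_1L+\Hn_3)$. On $\cE$, lil'UCB stops after at most $6(1+a)Q$ samples.
\end{lemma}

\begin{proof}
For $i\geq2$ let $x_i=\gamma/\Delta_i^2\geq8$, so that $\ell(x_i)\geq L>1$ and $Q=\sum_{i\geq2}x_i\ell(x_i)$. If arm $i$ is selected when $T_i=s\geq x_i$, then \eqref{eq:compare} with $j=1$ and \eqref{eq:slow} give
\[
\frac{s}{x_i}\leq\ell(s)+\log(K_i+1)\leq\ell(x_i)+\frac{s}{2x_i}+K_i .
\]
Hence $T_i\leq1+2x_i\ell(x_i)+2x_iK_i$ at all times. The $x_i$ are nonincreasing, so summation by parts with $x_{n+1}=0$ shows that on $\cE$
\[
\sum_{i=2}^nx_i(K_i-1)=\sum_{i=2}^n(x_i-x_{i+1})\sum_{j=2}^i(K_j-1)\leq0 .
\]
Thus $\sum_{i\geq2}T_i\leq5Q$ at all times, and the stopping rule keeps $T_1$ below $2+5aQ$.
\end{proof}

The proof of correctness needs one remark about the first samples of an arm, where $\ell$ can be smaller than $L$. Suppose that $\ell(r)<L$ for an integer $r\geq1$. Then $\lambda+\log r<1$, so $r\in\{1,2\}$. From $\frac{2\eps}{2+\eps}\leq\lambda<1$ we get $\rho\lambda^2\geq2$, and hence $\delta<\lambda^2/8$. It follows that
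\begin{equation}\label{eq:small}
L>2r\qquad\text{and}\qquad \ell(r)>\frac{r}{r+1}L+1 .
\end{equation}
Indeed, for $r=1$ we have $L>\log8$ and $\ell(1)-L/2=\log(\lambda/\sqrt\delta)>\frac12\log8$. For $r=2$ we have $\lambda<1/3$, so $L>\log72>4.2$, while $\ell(2)>L-0.4$.

\begin{lemma}\label{lem:correct}
On $\cE$, lil'UCB can return a wrong arm only if $n=2$ and $\ell(T_1)<L$ at the end of the run.
\end{lemma}

\begin{proof}
Suppose that arm $i\geq2$ is returned. Since $a>1$, it is the arm that triggered the stopping rule, and it was sampled last. Just before that sample, let $s=T_i$ and $m=\sum_{j\neq i}T_j$. Then $s\geq am\geq\kappa m$.

\medskip\noindent\textbf{Step 1: A better arm with few samples.}
On $\cE$ at most $i-2-K_i$ of the arms $j<i$ have $K_j\neq0$, so at least $K_i+1$ of them have $K_j=0$. Let $j$ be the least sampled of the latter, and put $r=T_j$ and $w=s/(\kappa r)$. Then
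\[
w\geq m/r\geq K_i+1 .
\]

\noindent\textbf{Step 2: Comparison with that arm.}
With $z=b/\delta$ we have $G\leq\log z$, so $\kappa\leq b(1+\log z)\leq bz<z^2/e$. This says that $\log(1+\log\kappa)<G$. Now use \eqref{eq:compare} with $\mu_j\geq\mu_i$, and then apply \eqref{eq:slow} with $v=w$ and with $v=\kappa$:
\[
\frac{\kappa}{b}\,w\,\ell(r)\leq\ell(w\kappa r)+\log w<\bl(r)+G+2\log w .
\]
Since $\kappa/b=1+G/L$ and $\bl(r)\geq L$, we obtain
\[
\left(1+\frac GL\right)\big(w\ell(r)-\bl(r)\big)<2\log w .
\]
If $\ell(r)\geq L$, the left side is at least $(L+G)(w-1)\geq2\log w$, a contradiction. So $\ell(r)<L$. If $n\geq3$, then $w\geq m/r\geq(r+1)/r$, and by \eqref{eq:small} the left side exceeds $w>2\log w$, again a contradiction. Hence $n=2$ and $r=T_1$.
\end{proof}

Lemmas~\ref{lem:event}, \ref{lem:samples} and~\ref{lem:correct} prove Theorem~\ref{th:main} for $n\geq3$.

\section{Two Arms}

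For $n=2$ it remains to bound the chance that the run ends with only one or two samples of the best arm. This possibility is not treated in \cite{lilucb}, where the derivation of inequality (2) takes $\log\log((1+\eps)s)$ to be nonnegative. A Chernoff bound handles it and completes the proof of Theorem~\ref{th:main}.

\begin{lemma}\label{lem:two}
If $n=2$ and $a>2$, the probability that lil'UCB returns arm $2$ with $\ell(T_1)<L$ is at most $\sqrt{\rho\delta}$.
\end{lemma}

\begin{proof}
Fix $r$ with $\ell(r)<L$. If arm $2$ is returned with $T_1=r$, it was selected when $T_1=r$ and $T_2=s$, where $s=\lceil ar\rceil\geq2r+1$. With $y=\sqrt{r\ell(s)/(sL)}$, this requires
\begin{equation}\label{eq:early}
(\hmu_{2,s}-\mu_2)-(\hmu_{1,r}-\mu_1)\geq(1+\beta)\sqrt{C/r}\,\Big(\sqrt{\ell(r)}-y\sqrt L\Big).
\end{equation}

\noindent\textbf{Step 1: The size of $y$.}
Since $s\geq3$, we have $y^2\geq r/s$. By \eqref{eq:slow}, $y^2\leq h(s/r)$, where $h(v)=\frac1v\big(1+\frac1L\log(1+\log v)\big)$ is decreasing on $[1,\infty)$. Thus $y^2\leq h(\kappa)\leq1/b$, which means that $\frac1{1+\beta}\leq\frac{1-y}{1+y}$. Also $y^2\leq h(2+1/r)<0.47$ for both values of $r$, because $L>2r$. So $3y+2y^2<3$, and
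\[
2y^2+\frac{1+y^2}{(1+\beta)^2}\leq2y^2+\frac{(1-y)^2}{1+y}=1-\frac{y(3-3y-2y^2)}{1+y}\leq1 .
\]

\noindent\textbf{Step 2: The Chernoff bound.}
Let $d=\ell(r)-L/2$, which is positive by \eqref{eq:small}. Step~1 and the Cauchy--Schwarz inequality give
\[
y\sqrt L+\frac{\sqrt{1+y^2}}{1+\beta}\sqrt d\leq\sqrt{L/2+d}=\sqrt{\ell(r)} .
\]
So the right side of \eqref{eq:early} is at least $\sqrt{2d(1+y^2)/r}$. The left side is sub-Gaussian with squared scale $1/r+1/s\leq(1+y^2)/r$. Hence \eqref{eq:early} has probability at most $e^{-d}=\sqrt\delta/(\lambda+\log r)$. The value $r=2$ occurs only if $\lambda<1-\log2$, so the sum over $r$ is at most $(2-\log2)\sqrt\delta/\lambda$. Whenever the sum is nonempty we have $\rho\lambda^2\geq2$, so it is at most $\sqrt{\rho\delta}$.
\end{proof}

\appendix

\section{Necessity of the Condition for Two Arms}\label{app:example}

This appendix is not needed for the proof of Theorem~\ref{th:main}. The hypothesis in \eqref{eq:original} implies $a>b$, so the following example covers every pair $(\beta,a)$ that \cite{lilucb} allows and Theorem~\ref{th:main} leaves out.

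\begin{proposition}
Suppose that $b<a\leq2$, and let the two arms be $\mathcal N(1,1)$ and $\mathcal N(0,1)$. There are $\eps\in(0,1)$ and $\delta\in(0,\lambda/e)$ that satisfy the hypothesis in \eqref{eq:original} and for which the probability of returning arm $2$ exceeds the bound in \eqref{eq:original}.
\end{proposition}

\begin{proof}
Since $b<2$, we have $\beta>4$. Put $\eta=(1+\beta)^{-2}$, choose $\eps$ so that $\lambda=\delta^{1/2-\eta}$, and let $\delta\to0$. Then $\eps\to0$, $\delta/\lambda\to0$, and the threshold in \eqref{eq:original} tends to $b<a$. Also $\rho\sim2/\lambda^2$, so the failure probability in \eqref{eq:original} is $O(\delta^\eta)$.

We have $C\to2$, $\ell(1)=(1/2+\eta)L$ and $\ell(2)=L+O(1)$. Hence, for small $\delta$,
\[
U_1(1)-U_1(2)=\big(\sqrt{1+2\eta}-1+o(1)\big)\sqrt L<\eta\sqrt L .
\]
Consider the event that $X_{2,1}\geq0$, $X_{2,2}\geq0$ and $X_{1,1}<-(1+\beta)\eta\sqrt L$. On it, arm $2$ is selected twice in a row after initialization. Since $1<a\leq2$, the run ends at $(T_1,T_2)=(1,3)$ and returns arm $2$. By the Gaussian tail estimate, this event has probability
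\[
\delta^{(1+\beta)^2\eta^2/2+o(1)}=\delta^{\eta/2+o(1)},
\]
which for small $\delta$ exceeds any constant multiple of $\delta^\eta$.
\end{proof}

\end{document}
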